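# Approximating Random Utility Choice Models with Bounded Logit Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** RUMnets (Aouad and Désir 2022) are mixtures of neural logit models designed to approximate random utility maximization (RUM). Their generalization guarantee does not depend on the number of latent samples, but it grows exponentially with a bound $M$ on the utilities. We determine how far latent samples can substitute for large utilities. To approximate every RUM on $n$ products within a fixed error $\eta<1/2$ on all pairs, $M=n^{1-2\eta}$ is necessary and sufficient up to logarithmic factors. A single logit needs $M$ of order $n$. On assortments of size at most $\kappa$, the optimal exponent lies between $1-\frac{2\eta}{(1-\eta)(\kappa-1)}$ and $1-\frac{2\eta}{\kappa-1}$. These results allow any depth, width and number of samples. The obstruction is not confined to special targets. For fixed $\kappa\ge3$ and $M=n^{1-\beta}$ with $0<\beta<1$, take any RUM whose utility is locally strictly monotone almost everywhere along a segment. On $n$ equally spaced products of that segment, its approximation error is asymptotically within a factor 20 of the worst case.

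## 1. Introduction

A mixture of logit models can imitate any population of utility maximizers on a finite set of products. The classical argument of McFadden and Train (2000) multiplies each customer's utilities by a constant so large that the logit shocks stop mattering. Qualitatively, the size of this constant is irrelevant.

It becomes relevant once the model is estimated. Aouad and Désir (2022), henceforth AD, introduce the RUMnet architecture and prove an approximation theorem and a generalization bound for it. With $T$ observations, assortments of size $\kappa$, input dimension $d$ and depth $\ell$, the main term of their bound has order
$$\sqrt{\kappa^3\log(d)/T}\cdot e^{2M}(2M)^{\ell}, \tag{1}$$
where $M$ bounds the weights and the utilities. The number $K$ of latent samples does not appear. In this accounting, heterogeneity is free and utility range is exponentially expensive.

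This suggests trading one for the other. Can many customer types with small utilities reproduce the choices of a customer with sharp preferences? If so, how small can $M$ be?

**Preview of our results.** Heterogeneity saves a polynomial factor, which shrinks as assortments grow. The hardest target on $n$ products is a single ranking. Suppose that $M=n^{1-\beta}$, and let $\sigma$ be the largest probability with which a RUMnet can select the top-ranked product in every assortment of size at most $\kappa$. For fixed $\kappa\ge2$ and $\beta\in(0,1)$, Propositions 1 and 2 give
$$\Big(1-\frac\beta2\Big)^{\kappa-1}-o(1)\ \le\ \sigma\ \le\ \int_0^1(1-\beta t)^{\kappa-1}\,dt+o(1). \tag{2}$$
The two sides coincide for pairs, and they agree to first order in $\beta$ for every $\kappa$. Corollary 1 gives nonasymptotic bounds on the smallest admissible $M$. In particular, $M$ must be of order $n$ once $\kappa\ge1+\log n$, even for error $1/2$.

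Proposition 3 extends the obstruction to every RUM that is locally monotone along a segment, when $\kappa\ge3$. Examples include utilities that decrease in price, linear random-coefficient utilities and ideal-point utilities.

**Related literature.** Lu and Saito (2022) identify a continuity property that separates continuous random utility models from mixed logit. Chang et al. (2024) characterize when random coefficients on given characteristics can approximate all RUMs. On the quantitative side, Chierichetti et al. (2021) show that $\tilde\Theta(n)$ logit components are necessary and sufficient on all assortments, and Chierichetti et al. (2026) bound the number of bits. These works count components or bits, whereas we allow arbitrarily many components and restrict their utilities. We know of no earlier determination of the utility range that a mixture needs.

Our proofs draw on three sources. Harmonic weights on pairs, as in Hilbert's inequality, are a classical way to show that a linear order is hard to represent. The case $\kappa=2$ of our lower bound is a close relative of the margin bound for half-intervals of Forster et al. (2003), and of the multiscale digraphs of Charikar et al. (2007) and Guruswami et al. (2008). Larger assortments require control of how errors are distributed across products. We obtain this by averaging over projections, in the spirit of Kaufman (1968). Finally, our construction starts from the digit-deletion sequences of Gowers and Long (2016, Proposition 1.12). We add a random relabeling that halves the cost of a deleted digit, which is what makes the exponent sharp.

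## 2. RUMnets with Bounded Utilities

Logarithms are natural unless indicated, $[n]=\{1,\dots,n\}$, and $c,C$ denote positive absolute constants. Assortments have at most $\kappa\ge2$ products.

### 2.1. RUM models and RUMnets

We follow AD. Products $x$ and customers $z$ range over compact sets $\mathcal X$ and $\mathcal Z$. A *RUM* has utility $F(x,z)=U(x,\epsilon(x),z,\nu(z))$, where $U$ is continuous and $\epsilon,\nu$ are independent random fields with continuous paths. Two distinct products tie with probability zero. We write $\pi(x,z,A)$ for the probability that $x$ maximizes $F(\cdot,z)$ over the assortment $A$.

A *RUMnet* draws $(k_1,k_2)$ uniformly from $[K]^2$ and selects the product maximizing
$$N_U\big(x,N_{\epsilon_{k_1}}(x),z,N_{\nu_{k_2}}(z)\big)+\delta_x,$$
where the $\delta_x$ are independent standard Gumbel shocks. The building blocks are ReLU networks with linear outputs, and the latent dimensions are at least one. The RUMnet *has bound $M$* if each block's output and each node's incoming weights have $\ell_1$-norm at most $M$. We allow biases and count them among the weights. Depth, width and $K$ are unrestricted throughout.

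The *error* of a RUMnet is the supremum, over $z$, $A$ and $x\in A$, of the absolute difference between its choice probability and $\pi(x,z,A)$.

### 2.2. The need for a finite catalog

On a continuum of products, no value of $M$ is enough.

**Fact 1.** *If $\mathcal X$ contains a segment, then every RUMnet has error at least $\frac12-\frac1\kappa$ with respect to every RUM.*

This is an instance of the continuity phenomenon of Lu and Saito (2022). It shows that the uniform approximation statements of AD (their Proposition 1 and Fact 1) need a restriction on the domain. The covering argument for the first of these uses the no-ties assumption on all of $\mathcal X^2$, including the diagonal. We therefore work with a catalog of $n$ products, where approximation is possible.

### 2.3. Reduction to a single ranking

A *mixture* on $[n]$ is given by a random vector $u\in\mathbb R^n$, independent of the shocks. With $V_i=u_i+\delta_i$, its choice probabilities are
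$$q(i,A)=\Pr\big[V_i>V_j\ \text{ for all } j\in A\setminus\{i\}\big].$$
The mixture *has range $M$* if $u\in[-M,M]^n$ almost surely. For a fixed customer, a RUMnet with bound $M$ is such a mixture. Define the optimal *success probability*
$$\sigma_\kappa(n,M)=\sup_{q\text{ of range }M}\ \min_{1\le|A|\le\kappa}\ q(\max A,A).$$

**Fact 2.** *Let $|\mathcal X|=n$ and $M\ge2$. The supremum over RUMs of the infimum error of RUMnets with bound $M$ equals $1-\sigma_\kappa(n,M)$.*

Both facts are proved in Appendix A. Our object of study is
$$M^*(n,\kappa,\eta)=\inf\{M\ge0:\ \sigma_\kappa(n,M)\ge1-\eta\}.$$

A single logit provides the benchmark. If consecutive utilities differ by $\log(1/\eta)$, the top product is chosen with probability at least $(1+\eta+\eta^2+\cdots)^{-1}=1-\eta$. Hence
$$M^*(n,\kappa,\eta)\le\tfrac{n-1}{2}\log(1/\eta). \tag{3}$$
Conversely, a single logit needs consecutive gaps of at least $\log\frac{1-\eta}{\eta}$, even on pairs. Its range is therefore of order $n$ for every fixed $\eta<1/2$.

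## 3. Limits on the Expressive Power of RUMnets

Our lower bound uses assortments in which the distance from the best product to each rival is uniform on a logarithmic scale. Draw $X$ uniformly from $(0,n]$. Independently, draw $\tau_1,\dots,\tau_m$ with density $1/(t\log n)$ on $[1,n]$. Set
$$I=\lceil X\rceil,\qquad J_l=\lceil X-\tau_l\rceil\le I-1. \tag{4}$$
Let $\mathcal D$ be the law of $A=\{I,J_1,\dots,J_m\}\cap[n]$ for $m=\kappa-1$. Define
$$\Psi_m(\beta)=\int_0^1(1-\beta t)^m\,dt\ \le\ \frac{1-e^{-m\beta}}{m\beta}\ \le\ \frac1{1+m\beta/2}, \tag{5}$$
where the last inequality is equivalent to $\tanh(m\beta/2)\le m\beta/2$.

**Proposition 1.** *Let $M\ge0$ and $n>2M+4$, and define $\beta$ by $2M+4=n^{1-\beta}$. Consider a mixture with $\mathbb E|u_i|\le M$ for every $i$. Suppose that its shocks are i.i.d., have density at most $1$, and satisfy $\mathbb E|\delta_i|\le2$. Then*
$$\mathbb E_{A\sim\mathcal D}\big[q(\max A,A)\big]\ \le\ \Psi_{\kappa-1}(\beta)+\frac{4(\kappa-1)}{\log n}.$$
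*In particular, the right side bounds $\sigma_\kappa(n,M)$.*

Standard Gumbel, Gaussian and exponential shocks all qualify, so the exponomial variant of RUMnets suggested by AD faces the same limit. Since only first moments of $u$ are restricted, unbounded random coefficients are covered too.

The bound is exact for $\mathcal D$. For fixed $\kappa$ and $\beta$, the linear logit $u_i=n^{-\beta}i$ attains $\Psi_{\kappa-1}(\beta)-o(1)$. On this distribution, neither nonlinearity nor heterogeneity improves the limiting success probability.

The proof appears in Appendix B. View the pairs $(i,V_i)$ as points in the plane. Two points on a line of negative slope form a preference reversal. For $1\le\lambda\le n^\beta$, the projection $(i,V_i)\mapsto i+\lambda V_i$ barely spreads the points out, so a typical point shares its line with substantial mass. Averaging over $\lambda$ with weight $d\lambda/\lambda$ produces exactly the gap distribution in (4).

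## 4. Trading Utility Range for Latent Heterogeneity

### 4.1. A construction

**Proposition 2.** *With Gumbel shocks, the following hold.*

*(a) For $n\ge2$, $\kappa\ge2$ and $0<\eta\le1/2$,*
$$M^*(n,\kappa,\eta)\le C\,n^{1-\frac{2\eta}{\kappa-1}}\big(\log^3n+\log(1/\eta)\big).$$

*(b) For fixed $\kappa\ge2$ and $\beta\in(0,1)$,*
$$\liminf_{n\to\infty}\sigma_\kappa(n,n^{1-\beta})\ \ge\ \max\Big\{\Big(1-\frac\beta2\Big)^{\kappa-1},\ \frac1{1+2(\kappa-1)\beta}\Big\}.$$

In the construction, given in Appendix C, each customer type reads the binary expansion of a product's rank but ignores a fraction $\beta$ of the digits. The type then needs only about $n^{1-\beta}$ utility levels. It compares two products correctly unless their first differing digit is ignored, in which case it guesses. Different types ignore different digits, so no assortment is badly served.

### 4.2. The optimal range

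Propositions 1 and 2(b) give (2). The following lower bounds complement Proposition 2(a) and (3).

**Corollary 1.** *Let $n\ge2$ and $0<\eta\le1/2$.*

*(a) For pairs, $M^*(n,2,\eta)+2\ge c\,n^{1-2\eta}$.*

*(b) For every $\kappa\ge2$, $M^*(n,\kappa,\eta)+2\ge c\,n^{1-\frac{2\eta}{(1-\eta)(\kappa-1)}}$.*

*(c) For unrestricted assortments, $M^*(n,n,\eta)\ge\frac{n-1}2\log(1/\eta)-\frac12\log n$.*

At $\eta=0.05$, for example, the exponent is exactly $0.9$ for pairs and lies between $0.947$ and $0.95$ for triples. With unrestricted assortments, heterogeneity improves on (3) by at most $\frac12\log n$.

**Consequences for estimation.** Fix $\eta<1/2$. If RUMnets with bound $M$ approximate all RUMs within $\eta$, then (1) is below one only when $\log T=\Omega(n^{1-2\eta})$. Thus no improvement of the approximation theorem can turn (1) into a guarantee with polynomially many observations. This is a statement about guarantees that are exponential in $M$; it is not a lower bound on the sample complexity of learning RUMs.

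The results also identify the log-likelihood cost of bounding utilities. Fix $\kappa$ and $\beta$, and let $M=n^{1-\beta}$. By Proposition 1, (5) and Jensen's inequality, the expected KL divergence under $\mathcal D$ from the ranking to any RUMnet with bound $M$ is at least
$$\log\big(1+(\kappa-1)\beta/2\big)-o(1).$$
Conversely, fix a customer and apply Proposition 2(b) to each ranking of a RUM $\pi$. The resulting mixture satisfies $q\ge\pi/(1+2(\kappa-1)\beta+o(1))$ pointwise. Its divergence is therefore at most $\log(1+2(\kappa-1)\beta)+o(1)$ on every assortment.

## 5. Beyond the Worst Case

One might hope that a heterogeneous target is much easier to approximate than a single ranking. For pairs, it can be: an equal mixture of a ranking and its reverse is matched with $u=0$. With three products, this advantage disappears for a broad class of targets.

Fix a customer $z$ and a segment $\{x(\theta):\theta\in[0,1]\}\subseteq\mathcal X$. Call a RUM *locally monotone* along the segment if, with probability one, $\theta\mapsto F(x(\theta),z)$ is strictly monotone near almost every $\theta$. The direction may depend on $\theta$ and on the realization. The condition holds whenever the paths consist of finitely many analytic pieces, because the no-ties assumption excludes constant pieces.

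**Proposition 3.** *Fix $\kappa\ge3$, $\beta\in(0,1)$, and a RUM that is locally monotone along a segment for customer $z$. Let $e_n$ be the infimum error of RUMnets with bound $n^{1-\beta}$, for this customer and the catalog $\{x(\frac{i-1/2}{n}):i\in[n]\}$. Then*
$$\frac1{20}\min\{1,(\kappa-2)\beta\}\ \le\ \liminf_{n\to\infty}e_n\ \le\ \limsup_{n\to\infty}e_n\ \le\ \min\{1,(\kappa-2)\beta\}.$$

The upper bound holds for all RUMs, so every locally monotone target is within a factor 20 of the hardest one. The proof, in Appendix D, uses the fact that such a target almost always picks an extreme product from a tight cluster. A bounded mixture cannot avoid picking interior products.

## 6. Conclusion

Latent heterogeneity reduces the utility range needed for universal approximation by a factor of about $n^{2\eta/(\kappa-1)}$. This exponent is exact for pairs, and the saving in the exponent is correct within a factor $1-\eta$ for every assortment size.

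Two matters remain open. For $\kappa\ge3$ we have not closed the gap in (2), which is at most $(\kappa-1)(\kappa-2)\beta^2/24$ by the midpoint rule. We have also not optimized the constants or the size of the networks in the construction, so the results mainly concern large catalogs and finely graded attributes.

## Appendix A. Proofs of Section 2

### A.1. Proof of Fact 1

Fix $z$ and $\zeta>0$. The RUMnet has finitely many continuous utility functions. Hence there are $x\ne x'$ on the segment so close that its choice probabilities on every $\kappa$-subset of $[x,x']$ are within $\zeta$ of $1/\kappa$. Name these points so that $\pi(x,z,\{x,x'\})\ge1/2$.

Form $A$ by adding $\kappa-2$ distinct points between $x$ and $x'$, and let these points tend to $x'$. Paths are continuous and $F(x,z)\ne F(x',z)$ almost surely, so $\pi(x,z,A)\to\pi(x,z,\{x,x'\})$. The error is therefore at least $1/2-1/\kappa-\zeta$. ∎

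### A.2. Proof of Fact 2

Write $\sigma=\sigma_\kappa(n,M)$. A deterministic ranking is a RUM, and every RUMnet with bound $M$ has error at least $1-\sigma$ against it. For the converse, fix a RUM with utility $F$ and a tolerance $\zeta>0$.

**Step 1: A continuous mixture.** Let $\bar u\in[-M,M]^n$ be independent of $F$ and have success probability at least $\sigma-\zeta$. Let $\Delta(z)$ be the smallest gap between the $n$ values of $F(\cdot,z)$. When $\Delta(z)>0$, let $\mathrm{rk}(x,z)\in[n]$ be the rank of $x$, with $n$ the best. For $\gamma>0$, put
$$u(x,z)=\min\{1,\Delta(z)/\gamma\}\cdot\bar u_{\mathrm{rk}(x,z)},$$
with value $0$ when $\Delta(z)=0$. This function is continuous in $z$, because ranks are locally constant where $\Delta>0$.

The continuous functions $z\mapsto\mathbb E\min\{1,\Delta(z)/(2\gamma)\}$ increase to $1$ as $\gamma\downarrow0$. By Dini's theorem the convergence is uniform, so we can choose $\gamma$ with $\Pr[\Delta(z)<\gamma]\le\zeta$ for all $z$. Given any $F$ with $\Delta(z)\ge\gamma$, the logit choice under $u$ agrees with the choice under $F$ with probability at least $\sigma-\zeta$. The mixture thus has error at most $1-\sigma+2\zeta$.

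**Step 2: Sampling.** The logit probabilities under $u$ are bounded and continuous on the compact set $\mathcal Z$. By the uniform law of large numbers, there are realizations $u^1,\dots,u^K$ whose average logit probabilities are within $\zeta$ of the mixture, uniformly in $z$ and $A$.

**Step 3: Networks.** Let $N_{\epsilon_k}$ be the constant $(k/K,0,\dots,0)$, and let $N_{\nu_k}=0$. ReLU networks are dense in the continuous functions on a compact set (Leshno et al. 1993). Take for $N_U$ an approximation of $(x,k/K,z)\mapsto u^k(x,z)$, clipped to $[-M,M]$, and accurate enough to change the choice probabilities by at most $\zeta$.

It remains to bound the weights. In a network with $j$ layers, divide all weights by $2^p$ and the biases of layer $i$ by $2^{pi}$. This divides the output by $2^{pj}$, and for large $p$ all incoming $\ell_1$-norms are at most $2$. Pass the positive and negative parts of the output through $pj$ doubling layers, and subtract them. This restores the function with all norms at most $2\le M$. Identity layers equalize the depths of the blocks. The error is at most $1-\sigma+4\zeta$, and $\zeta$ was arbitrary. ∎

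## Appendix B. Proofs of Section 3

### B.1. A preliminary result

Assume the hypotheses of Proposition 1. Run the experiment (4) with any $m\ge1$, independently of $(u,\delta)$. Give the rivals fresh independent shocks $\tilde\delta_1,\dots,\tilde\delta_m$, and let
$$\mathcal E=\big\{J_l\ge1\text{ and }u_{J_l}+\tilde\delta_l>V_I\text{ for some }l\in[m]\big\}.$$

**Lemma 1.** *For every event $\mathcal G$ determined by $(X,u,\delta)$,*
$$\Pr[\mathcal G\cap\mathcal E]\ \ge\ \int_0^{\Pr[\mathcal G]}\big(1-(1-\beta t)^m\big)\,dt-\frac{3m}{\log n}.$$

*Proof.* Let $\varphi\le1$ be the shock density. Write $V=V_I$ and $\Lambda=n/(2M+4)=n^\beta>1$. Given $u$, define $f(x,v)=\varphi(v-u_{\lceil x\rceil})$ for $x\in(0,n]$, and $f(x,v)=0$ otherwise. Conditionally on $u$, the pair $(X,V)$ has density $f/n$.

**Step 1: Decomposing reversals along lines.** Given $(X,u,\delta)$, each rival independently lies in $[n]$ and beats $I$ with probability
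$$a=\frac1{\log n}\int_0^\infty\!\!\int_1^\infty f(X-t,V+s)\,\frac{dt}{t}\,ds.$$
Extending the $t$-integral beyond $n$ changes nothing, since $X\le n$. For each $s$, substitute $t=\lambda s$, and then exchange the integrals:
$$a\log n=\int_0^\infty\!\!\int_{1/\lambda}^\infty f(X-\lambda s,V+s)\,ds\,\frac{d\lambda}{\lambda}.$$
Define $r_\lambda=\int_0^\infty f(X-\lambda s,V+s)\,ds$. Since $0\le f\le1$, the inner integral is nonnegative and at least $r_\lambda-1/\lambda$. Keeping only $\lambda\in[1,\Lambda]$ gives
$$a\log n\ \ge\ \int_1^\Lambda r_\lambda\,\frac{d\lambda}\lambda-1. \tag{6}$$

**Step 2: The mass on a line is rarely small.** Fix $\lambda\in[1,\Lambda]$, and put $Y=X+\lambda V$ and $f_y(v)=f(y-\lambda v,v)$. Given $u$, the pair $(Y,V)$ has density $f_y(v)/n$, and $r_\lambda=\int_V^\infty f_Y(v')\,dv'$.

For each $y$, the function $f_y$ is integrable. The set of $v$ at which its upper tail integral is at most $\rho$ has $f_y$-mass at most $\rho$. Integrating over $y\in(0,n]$ and averaging over $u$ yields
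$$\Pr\big[r_\lambda\le\rho,\ Y\in(0,n]\big]\le\rho\qquad(\rho\ge0).$$

If $Y\notin(0,n]$, then $\lambda|V|\ge\min\{X,n-X\}$. Since $\mathbb E[\,|V|\mid X]\le M+2$, Markov's inequality gives
$$\Pr\big[Y\notin(0,n]\big]\le\frac2n\int_0^{n/2}\min\Big\{1,\frac{\lambda(M+2)}x\Big\}\,dx=\frac\lambda\Lambda\Big(1+\log\frac\Lambda\lambda\Big)=:\varepsilon_\lambda .$$
Consequently, $Z_\lambda=r_\lambda+\varepsilon_\lambda$ satisfies
$$\Pr[Z_\lambda\le\rho]\le\rho\qquad(\rho\ge0). \tag{7}$$

Moreover, $\int_1^\Lambda\varepsilon_\lambda\,d\lambda/\lambda\le\int_0^1(1+\log(1/y))\,dy=2$. Let $\mu$ be the probability measure $d\lambda/(\lambda\log\Lambda)$ on $[1,\Lambda]$. Since $\log\Lambda=\beta\log n$, inequality (6) implies
$$a+\frac3{\log n}\ \ge\ \int\beta Z_\lambda\,\mu(d\lambda). \tag{8}$$

**Step 3: Concavity.** The function $g(t)=1-(1-t)_+^m$ is nondecreasing, concave and $m$-Lipschitz on $[0,\infty)$. By (8) and Jensen's inequality,
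$$\Pr[\mathcal G\cap\mathcal E]=\mathbb E[\mathbf 1_{\mathcal G}\,g(a)]\ \ge\ \int\mathbb E[\mathbf 1_{\mathcal G}\,g(\beta Z_\lambda)]\,\mu(d\lambda)-\frac{3m}{\log n}.$$
Write $h(t)=g(\beta t)$ and $p=\Pr[\mathcal G]$. By (7), $\Pr[\mathcal G\cap\{Z_\lambda>\rho\}]\ge(p-\rho)_+$. As $h(0)=0$ and $h'\ge0$,
$$\mathbb E[\mathbf 1_{\mathcal G}\,h(Z_\lambda)]\ \ge\ \int_0^p h'(\rho)(p-\rho)\,d\rho=\int_0^p h(t)\,dt.$$
This proves the lemma. ∎

### B.2. Proof of Proposition 1

Take $m=\kappa-1$. If $J_l=J_{l'}$ with $l\ne l'$, then $|\tau_l-\tau_{l'}|<1$. Also,
$$\Pr[\tau_l\le\tau_{l'}<\tau_l+1]\le\mathbb E\Big[\frac1{\tau_l\log n}\Big]\le\frac1{\log^2n}.$$
A union bound over ordered pairs gives
$$\Pr[J_1,\dots,J_m\text{ are not distinct}]\le\min\Big\{1,\frac{m^2}{\log^2n}\Big\}\le\frac m{\log n}. \tag{9}$$

Condition on $(X,\tau)$ with distinct rivals. Replacing their shocks by fresh ones then leaves the joint law of the utilities in $A$ unchanged. Therefore
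$$\mathbb E_{\mathcal D}[1-q(\max A,A)]\ge\Pr[\mathcal E]-\frac m{\log n}.$$
Lemma 1, applied to the sure event, gives $\Pr[\mathcal E]\ge1-\Psi_m(\beta)-3m/\log n$. ∎

### B.3. Sharpness under $\mathcal D$

Fix $m$ and $\beta$, and take $u_i=n^{-\beta}i$. With probability $1-o(1)$, the rivals are distinct and lie in $[n]$. The variables $\log\tau_l/\log n$ are independent and uniform on $[0,1]$. The gap $u_I-u_{J_l}$ tends to $0$ when this variable is below $\beta$, and to infinity when it is above $\beta$. The success probability thus tends to
$$\mathbb E\Big[\frac1{1+\mathrm{Bin}(m,\beta)}\Big]=\int_0^1(1-\beta+\beta t)^m\,dt=\Psi_m(\beta).$$

## Appendix C. Proofs of Section 4

Throughout this appendix, $m=\kappa-1$.

### C.1. The encoding

Let $L=\lceil\log_2n\rceil$, and assume $L\ge2$. Identify product $i$ with the $L$-bit expansion of $i-1$, most significant bit first. Attach to every binary string $s$ an independent uniform variable $\xi(s)\in(0,1]$ and the *label* $\lceil L\xi(s)\rceil\in[L]$.

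Let $\mathcal W$ be a family of disjoint intervals of positions in $[L]$, called *windows*, of total length $b$. To obtain the *code* of a product, replace the bits in each window $W$ by one symbol: the label of the product's first $\max W$ bits. The codes lie in a product set of size $2^{L-b}L^{|\mathcal W|}$. Order this set lexicographically, and assign it equally spaced utilities with spacing $\log L$, centered at zero. This defines a mixture $q_{\mathcal W}$ of range at most
$$2^{L-b}L^{|\mathcal W|}\log L. \tag{10}$$

Fix an assortment $A$, and let $i=\max A$. The *split* of a rival $j\in A\setminus\{i\}$ is the first position at which $i$ and $j$ differ. Let $m_W$ be the number of rivals whose split lies in $W$.

**Lemma 2.** $\displaystyle q_{\mathcal W}(i,A)\ \ge\ \prod_{W\in\mathcal W}\frac1{1+m_W}-\frac{2m}L.$

*Proof.* The codes of $i$ and $j$ agree before the symbol that covers the split of $j$. If the split lies in no window, then $i$ has bit $1$ there and $j$ has bit $0$, so $i$ has the larger code. If the split lies in $W$, their prefixes of length $\max W$ differ. In that case it suffices that the prefix of $i$ has the strictly larger label.

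For each $W$, the prefix of $i$ has a larger value of $\xi$ than the prefixes of all $m_W$ rivals with probability at least $1/(1+m_W)$. These events are independent, since different windows use strings of different lengths. The probability that some rival's relevant label equals that of $i$ is at most $m/L$.

Finally, if $i$ has the strictly largest code, the logit rule selects it with probability at least $1/(1+m/L)\ge1-m/L$. ∎

### C.2. Proof of Proposition 2

**Part (a).** Let $b=\lfloor2\eta L/m\rfloor-4$, so that $b<L$. If $b\le0$, then $n^{2\eta/m}<32$ and (3) proves the claim.

Otherwise $L\ge5$. Delete a uniformly random cyclic interval of $b$ positions. It forms at most two windows, and it contains each position with probability $b/L$. For integers $j\ge0$ we have $1/(1+j)\ge2^{-j}\ge1-j/2$. Hence the product in Lemma 2 is at least $1-\frac12\sum_Wm_W$, and the success probability is at least
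$$1-\frac{mb}{2L}-\frac{2m}L\ \ge\ 1-\eta.$$
Since $b\ge2\eta L/m-5$ and $2^L\le2n$, the range (10) is at most $64\,n^{1-2\eta/m}L^2\log L$.

**Part (b), first bound.** Fix $\beta'\in(\beta,1)$. Partition $[L]$ into $\lceil\sqrt L\rceil$ intervals of nearly equal length, and make each a window independently with probability $\beta'$. The expected product in Lemma 2 is
$$\prod_W\Big(1-\beta'+\frac{\beta'}{1+m_W}\Big)\ \ge\ \prod_W\big(1-\beta'+\beta'2^{-m_W}\big)\ \ge\ \prod_W\Big(1-\frac{\beta'}2\Big)^{m_W}\ \ge\ \Big(1-\frac{\beta'}2\Big)^m.$$
Here $W$ runs over the whole partition, and the second inequality follows from convexity of $t\mapsto t^{m_W}$.

The deleted length has mean $\beta'L$ and variance $O(L^{3/2})$. With probability $1-o(1)$ it is at least $(\beta+\beta')L/2$. In that case (10) is at most $n^{1-\beta}$ for large $n$, because $L^{\lceil\sqrt L\rceil}=n^{o(1)}$. In the remaining case, use $u=0$ instead, which costs $o(1)$ in success probability. Letting $\beta'\downarrow\beta$ proves the bound.

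**Part (b), second bound.** Let $B=\lceil1/\beta\rceil-1$, so that $1/(2\beta)\le B<1/\beta$. Partition $[L]$ into $B$ nearly equal intervals, and choose one uniformly as the only window. The range is $n^{1-1/B+o(1)}\le n^{1-\beta}$ for large $n$. By Jensen's inequality,
$$\mathbb E\Big[\frac1{1+m_W}\Big]\ge\frac1{1+m/B}\ge\frac1{1+2m\beta}.$$
Lemma 2 completes the proof. ∎

### C.3. Proof of Corollary 1

Suppose that $\sigma_\kappa(n,M)\ge1-\eta$. For (a) and (b), we may assume $2M+4<n$ and, by adjusting $c$, that $\log n\ge16$. Define $\beta$ by $2M+4=n^{1-\beta}$.

**Part (a).** Proposition 1 gives $1-\eta\le1-\beta/2+4/\log n$. Thus $2M+4\ge e^{-8}n^{1-2\eta}$.

**Part (b).** First suppose that $m\le(\log n)/16$, so that $\zeta=4m/\log n\le1/4$. Proposition 1 and (5) give
$$1+\frac{m\beta}2\le\frac1{1-\eta-\zeta}\le\frac1{1-\eta}+8\zeta,\qquad\text{hence}\qquad\beta\le\frac{2\eta}{(1-\eta)m}+\frac{64}{\log n}.$$
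This is the claim. For larger $m$, restrict attention to assortments with at most $m'=\lfloor(\log n)/16\rfloor\ge(\log n)/32$ rivals. The same inequality then gives $\beta\le128/\log n$, so $2M+4\ge e^{-128}n$.

**Part (c).** Given $u\in[-M,M]^n$, let $S_i=\sum_{j\le i}e^{u_j}$. On the assortment $[i]$, the logit rule misses the top product with probability $S_{i-1}/S_i$. By the arithmetic–geometric mean inequality,
$$\frac1{n-1}\sum_{i=2}^n\frac{S_{i-1}}{S_i}\ \ge\ \Big(\frac{S_1}{S_n}\Big)^{1/(n-1)}\ \ge\ \big(ne^{2M}\big)^{-1/(n-1)}.$$
Averaging over $u$ gives $\eta\ge(ne^{2M})^{-1/(n-1)}$, which rearranges to the claim. ∎

## Appendix D. Proof of Proposition 3

By Fact 2 and Proposition 2(b),
$$\limsup_{n\to\infty} e_n\le1-(1-\beta/2)^{\kappa-1}\le\min\{1,(\kappa-1)\beta/2\}\le\min\{1,(\kappa-2)\beta\}.$$

For the lower bound, set $m=\kappa-2$ and $D=\lceil n/\log n\rceil$. Let $q$ be any mixture of range $n^{1-\beta}$. All $o(1)$ terms below are uniform in $q$. The exponent that Proposition 1 associates with this range is $\beta-o(1)$.

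**Step 1: Orientation.** Let $p=\frac1n\sum_{i=D+1}^n\Pr[V_i>V_{i-D}]$. Reversing the segment replaces $p$ by $(n-D)/n-p$ and preserves local monotonicity. We may therefore assume that $p\ge1/2-o(1)$.

**Step 2: The mixture often picks an interior product.** Run the experiment (4). Let $\mathcal R$ be the event that $I>D$, that every $\tau_l\le D-1$, and that the $J_l$ are distinct. By (9) and the choice of $D$, we have $\Pr[\mathcal R]=1-o(1)$. On $\mathcal R$, the assortment
$$A=\{I-D,\ J_1,\dots,J_m,\ I\}$$
has $\kappa$ products, and its extremes are $I-D$ and $I$.

Let $\mathcal G=\{I>D,\ V_I>V_{I-D}\}$, which has probability $p$. If $\mathcal G$ occurs and some $J_l$ beats $I$, then neither extreme is chosen. On $\mathcal R$, giving the $J_l$ fresh shocks leaves the joint law of the utilities in $A$ unchanged. By Lemma 1 and (5), the probability that $\mathcal R$ occurs and $q$ picks an interior product is at least
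$$\int_0^{1/2}\big(1-(1-\beta t)^m\big)\,dt-o(1)=\frac{1-\Psi_m(\beta/2)}2-o(1)\ \ge\ \frac{m\beta}{8+2m\beta}-o(1).$$

**Step 3: The target rarely does.** The point $X/n$ is uniform on $(0,1]$. On $\mathcal R$, all products of $A$ have parameters $\theta$ within $(D+1)/n=o(1)$ of it. By local monotonicity and dominated convergence, the target's utility is strictly monotone on this neighborhood with probability $1-o(1)$. In that case the target picks an extreme product.

Consequently, on some assortment the total probabilities that the two models give to the two extremes differ by at least $m\beta/(8+2m\beta)-o(1)$. One extreme accounts for at least half of the difference. Hence
$$\liminf_{n\to\infty}e_n\ \ge\ \frac{m\beta}{16+4m\beta}\ \ge\ \frac1{20}\min\{1,m\beta\}.\qquad∎$$
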